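\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\loctvk}[1]{\mathsf{locTV}^{(#1)}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\CLpp}{\textup{\textsf{Chow-Liu++}}}
\newcommand{\Split}{\textup{\textsc{Split}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Th}{\widehat{\mathsf{T}}}
\newcommand{\Pt}{\tilde P}
\newcommand{\Kt}{\tilde K}
\newcommand{\Ph}{\hat P}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Past}{\mathsf{Past}}
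\newcommand{\Fut}{\mathsf{Fut}}
\newcommand{\df}{\mathsf{def}}
\newcommand{\err}{\mathsf{err}}

\title{No Chow-Liu++ for Large Alphabets: Tight Hardness of\\ Prediction-Centric Learning of Tree Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of fitting a tree-structured distribution on $n$ variables to pairwise marginals that are known up to total variation $\eps$. For Ising models without external field, the {\CLpp} algorithm of Boix-Adser\`a, Bresler and Koehler efficiently finds a tree model all of whose pairwise marginals have error $O(\eps)$, however large $n$ is. Its authors asked for a generalization to larger alphabets. We show that when the alphabet is part of the input, the best error attainable in polynomial time is $\Theta(\min\{1,n\eps\})$ unless $\mathsf P=\mathsf{NP}$, although error $2\eps$ is always attainable with unlimited computation. In particular, there is an absolute constant $c>0$ such that for every $\eps>0$ it is NP-hard to tell whether a distribution is $\eps$-close to a tree model or $c$-far from all of them in local total variation. The lower bound places copies of a hard matrix factorization problem along a random walk on a high-girth expander. The matching upper bound is a new algorithm whose error does not depend on the alphabet.
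\end{abstract}

\section{Introduction}

A graphical model that has been fitted to data is mostly used to answer small queries, in which a few variables are observed and another is predicted. Bresler and Karzand \cite{BK} proposed to judge a learned model by such queries, using the \emph{local total variation} distance
\[
\loctvk{k}(P,Q)=\max_{|S|=k}\tv(P_S,Q_S).
\]
Under this loss a tree model can be learned from far fewer samples than there are variables, even when the tree itself cannot be identified.

For tree Ising models without external field, Boix-Adser\`a, Bresler and Koehler \cite{BBK} obtained an optimal result. They isolated a deterministic problem, \emph{$\eps$-tree-learning}, whose input is the pairwise marginals of a tree model, each perturbed adversarially by at most $\eps$. Their algorithm {\CLpp} returns a tree model at $\loctvk2$ distance $C\eps$ from the truth, for an absolute constant $C$. Optimal sample complexity and robustness to model misspecification both follow. The striking feature of this theorem is that $C$ does not depend on the number $n$ of variables. An error of $\eps$ on each edge could add up to $n\eps$ along a path, and {\CLpp} is designed to prevent this.

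The discussion in \cite{BBK} asks for an extension to larger alphabets. There are reasons to hope that the same guarantee holds. Any tree model consistent with the input has error at most $2\eps$, so there is no information-theoretic obstacle. Moreover, large alphabets cause no computational trouble in KL divergence, where the Chow-Liu algorithm \cite{CL} finds the closest tree model exactly. Is there an efficient algorithm with error $O(\eps)$ over every alphabet? If not, can one achieve $O(\eps\log n)$, or $O(\sqrt\eps)$, or any bound that tends to zero with $\eps$ alone?

\subsection{Our Contribution}

The answer to all of these questions is no. Over general alphabets, linear accumulation of errors is computationally unavoidable, and it is also the worst that can happen.

\begin{theorem}[Informal statement of Theorems~\ref{thm:hard} and~\ref{thm:alg}]
Consider $\eps$-tree-learning with $n$ variables and alphabet size $q$.
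\begin{enumerate}
\item[(i)] Unless $\mathsf P=\mathsf{NP}$, for every $n\ge3$ and $\eps\le1/2$, every algorithm running in time polynomial in $q$ has worst-case error $\Omega(\min\{1,n\eps\})$.
\item[(ii)] An algorithm running in time polynomial in $n$ and $q$ has error at most $34n\eps$.
\end{enumerate}
\end{theorem}

The optimal approximation factor therefore jumps from $O(1)$ for Ising models to $\Theta(n)$ in general. Taking $n\approx1/\eps$ shows that arbitrarily small misspecification forces constant error on every efficient learner. The lower bound holds even if the tree is a known path and the learner is given the entire misspecified distribution. It concerns proper learning with $q$ as part of the input, and does not exclude a factor that depends on $q$.

\subsection{Techniques and Main Ideas}

\paragraph{Challenge 1: There are no hidden variables.}
Hardness results for fitting tree models usually rely on latent nodes. Here every node is observed, so every edge marginal is known up to $\eps$.

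\paragraph{Main Idea 1: Hiding a factorization in a rare event.}
On an event of probability $\eps$, the input need not reveal the value of $X_t$. On that event $X_t$ acts as a latent variable, through which the dependence between its past and its future must pass. If few symbols are available for this purpose, the learner has to compute a nonnegative matrix factorization. Failure costs only $O(\eps)$ at one node. We arrange for the failures at all nodes to add up in the single marginal of $(X_1,X_n)$.

\paragraph{Challenge 2: The learner can free up symbols.}
A learner that is allowed a small constant error can try to give up on a constant fraction of the symbols at each node. These would be more than enough to bypass every factorization problem.

\paragraph{Main Idea 2: A random walk on a high-girth expander.}
Our distribution is the trajectory of a random walk. By expansion, symbols given up at different times are visited by nearly independent sets of trajectories, so the cost of giving them up also adds over the nodes. By high girth, $(X_1,X_n)$ determines the whole trajectory, so every lost trajectory is visible in this marginal.

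\paragraph{Challenge 3: The allowed error is much larger than the loss at one node.}
We must detect a loss of order $\eps$ at each node of a model that is only assumed accurate to order $n\eps$. We cannot afford to subtract the assumed error once per node.

\paragraph{Main Idea 3: Discarding one bad event for all nodes.}
Martingale maximal inequalities give a single event of small probability outside which, at all times simultaneously, each frequently used symbol stands for one vertex of the expander. A counting argument then finds lost trajectories at every time, and a second moment bound shows that these losses do not overlap much.

\paragraph{The matching algorithm.}
We split the variables recursively by approximate conditional independence. A split may put a branching node on the wrong side, after which the remaining variables no longer form a tree model. A direct analysis would then lose a constant factor at each level. We instead maintain that the root of each subproblem can simulate every missing variable. This invariant degrades additively, and each pair of variables pays for it only once.

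\subsection{Related work}

\paragraph{Learning for predictions.}
The closest work is \cite{BBK}, which builds on \cite{BK}. The lower bounds in those papers are statistical, or apply to particular algorithms such as Chow-Liu. Kandiros et al.\ \cite{KDDC} later bounded the total variation between latent tree Ising models by a polynomial multiple of their pairwise distance. All of these works treat binary variables.

\paragraph{Trees over larger alphabets.}
Bhattacharyya et al.\ \cite{BGPV} analyze Chow-Liu in KL divergence over arbitrary alphabets. From $\eps$-accurate marginals, the standard argument through continuity of mutual information and Pinsker's inequality gives error $O(\sqrt{n\eps\log(q/\eps)})$. Our upper bound is linear in $\eps$ and free of $q$. Identifiability of the tree under independent noise is studied in \cite{CGZ,KBSC}. Splitting by approximate conditional independence goes back to Narasimhan and Bilmes \cite{NB} and Chechetka and Guestrin \cite{CG}. Our invariant is a form of Le Cam's deficiency \cite{LeCam}.

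\paragraph{Hardness of fitting and factorization.}
Fitting a tree metric in $\ell_\infty$ is NP-hard below the factor $9/8$ \cite{ABFPT}. Learning with hidden states is hard in several settings \cite{AW,MR}. Nonnegative rank is NP-hard \cite{JR,Vavasis,Shitov}, and rectangle covers are hard to approximate \cite{CHHK}. We start from a minor variant of the reduction of Jiang and Ravikumar \cite{JR}; the new step is the amplification of its constant gap by a factor of order $n$. Amplifying a gap with expander walks and a second moment bound is familiar from Dinur's proof of the PCP theorem \cite{Dinur}. Applying a maximal inequality in both time directions is an idea of Rota \cite{Rota}.

\subsection{Outline}
Section~\ref{sec:prelim} contains definitions and the two outside results that we use, and Section~\ref{sec:results} states our theorems. The hard distribution is constructed in Section~\ref{sec:construction} and analyzed in Section~\ref{sec:sound}. Section~\ref{sec:alg} gives the algorithm.

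\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
For a matrix $A$ let $\|A\|=\frac12\sum_{i,j}|A_{ij}|$. For a distribution $P$ on $[q]^n$ we view the marginal $P_{uv}$ as a $q\times q$ matrix whose rows are indexed by the value of $X_u$. Thus $P_{uu}$ is diagonal, and $\loctvk2(P,Q)=\max_{u\ne v}\|P_{uv}-Q_{uv}\|$. A \emph{kernel} is a row-stochastic matrix. All numerical inputs are rational.

\subsection{Tree models and the $\eps$-tree-learning problem}
A \emph{tree model} on $[q]^n$ is specified by a rooted tree on $[n]$, a distribution for the root variable, and a kernel on each edge that generates the child from the parent. If $w$ lies on the path between $u$ and $v$, then $X_u$ and $X_v$ are independent given $X_w$. A tree model on the path $1,2,\dots,n$ is a Markov chain. The next definition extends the one in \cite{BBK} to general alphabets.

\begin{definition}[$\eps$-tree-learning]
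The input consists of $n$, $q$, $\eps$ and probability tables $\Pt_{uv}=\Pt_{vu}^\top$ for $u\ne v$, with $\|\Pt_{uv}-P_{uv}\|\le\eps$ for an unknown tree model $P$ on $[q]^n$. The output is a tree model $\Ph$ on $[q]^n$. Its \emph{error} is $\loctvk2(\Ph,P)$.
\end{definition}

\subsection{Rectangle covers}
A \emph{rectangle} of a $0/1$ matrix is a set of entries $I\times I'$ that are all ones. We derive the following from the hardness of vertex cover in Appendix~\ref{app:cover}.

\begin{proposition}\label{prop:cover}
There is a rational $\gamma\in(0,1)$ for which the following is NP-hard. Given a $0/1$ matrix $H$ with $h$ ones, at most four in each row and column, and an integer $1\le r\le h$, distinguish:
\begin{description}
\item[Yes:] the ones of $H$ can be partitioned into at most $r$ rectangles;
\item[No:] every cover of the ones of $H$ uses at least $r+\gamma h$ rectangles.
\end{description}
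\end{proposition}

\subsection{High-girth expanders}
\begin{theorem}[Lubotzky, Phillips and Sarnak \cite{LPS}]\label{thm:lps}
For arbitrarily large constants $d$ the following holds. Given $g$ and $N$, one can construct in time $\mathrm{poly}(d^g,N)$ a group $\Gamma$ with $|\Gamma|\ge N$ and a symmetric set $\Sigma$ of $d$ generators such that the Cayley graph has girth greater than $g$, and its adjacency matrix has operator norm at most $2\sqrt d$ on vectors of mean zero.
\end{theorem}
These are the non-bipartite Ramanujan graphs on $\mathrm{PSL}_2(\mathbb F_\ell)$, where $d-1\equiv1\pmod4$ and $\ell\equiv1\pmod{4(d-1)}$ are primes.

\section{Results}\label{sec:results}

Our main theorem is proved in Sections~\ref{sec:construction} and~\ref{sec:sound}.

\begin{theorem}[Hardness]\label{thm:hard}
There is an absolute constant $c>0$ such that the following problem is NP-hard for every fixed $n\ge3$ and $\eps\in(0,1]$. Given $q$ and the probability table of a distribution $P$ on $[q]^n$, distinguish:
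\begin{description}
\item[Yes:] some Markov chain $P^*$ on $[q]^n$ has $\loctvk k(P,P^*)\le k\eps/2$ for all $k$;
\item[No:] every tree model $Q$ on $[q]^n$ has $\loctvk2(P,Q)\ge c\min\{1,n\eps\}$.
\end{description}
\end{theorem}

\begin{corollary}\label{cor:learn}
Fix $n\ge3$ and $\eps\in(0,1/2]$. Unless $\mathsf P=\mathsf{NP}$, every polynomial-time algorithm for $\eps$-tree-learning has error at least $\frac c2\min\{1,n\eps\}$ on some instance with these parameters.
\end{corollary}
\begin{proof}
Put $\theta=\frac c2\min\{1,n\eps\}$. The midpoint of two product distributions at $\loctvk2$ distance $2\eps$ gives a valid input for both, so every algorithm has error at least $\eps$ on some instance. This settles the case $\eps\ge\theta$. Otherwise, suppose that an algorithm always has error less than $\theta$, and run it with a time limit on the marginals of $P$ from Theorem~\ref{thm:hard}. In the Yes case it returns a tree model at distance less than $\theta+\eps<2\theta$ from $P$. This can be checked in polynomial time, and cannot happen in the No case.
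\end{proof}

Since we can sample from $P$, the same test applies to randomized algorithms that learn from samples. It shows that the oracle inequality of \cite{BBK} has no analogue that is uniform in the alphabet.

\begin{corollary}[Model misspecification]
Fix $k\ge2$ and $\Delta>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm running in time $\mathrm{poly}(n,q)$ has the following guarantee: given samples from any $P$ within $\loctvk k$ distance $\Delta$ of a tree model, it outputs with probability $2/3$ a tree model $\Ph$ with $\loctvk k(\Ph,P)<c$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hard} with $\eps\le 2\Delta/k$ and $n\ge\max\{k,1/\eps\}$, and use $\loctvk k\ge\loctvk2$.
\end{proof}

Corollary~\ref{cor:learn} is tight up to a constant factor for all $n$ and $\eps$, by the following result of Section~\ref{sec:alg}.

\begin{theorem}[Matching algorithm]\label{thm:alg}
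There is a deterministic polynomial-time algorithm for $\eps$-tree-learning whose error is at most $34n\eps$ for all $n$, $q$ and $\eps$.
\end{theorem}

\begin{remark}[Size of the alphabet]
For growing $n$, our reduction produces the pairwise marginals in time $h^{O(n)}\eps^{-O(1)}$, which also bounds $q$. Take $n=1/\eps=\lceil\log h\rceil^K$ for a large constant $K$. It follows that, unless $\mathsf{NP}$ has quasi-polynomial-time algorithms, constant error is unavoidable already for $\eps\le(\log q)^{-1+\delta}$, for any fixed $\delta>0$.
\end{remark}

\section{The Hard Distribution}\label{sec:construction}

Fix $n\ge3$, $\eps\in(0,1]$ and an instance $(H,r)$ of Proposition~\ref{prop:cover}. Let $\beta=(\gamma/200)^2$, and choose the constant $d$ in Theorem~\ref{thm:lps} so large that
\begin{equation}\label{eq:d}
d-2\ge\frac2{\beta^2}\qquad\text{and}\qquad\frac{2\sqrt d+2}{d-2}\le\beta .
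\end{equation}
Let $\alpha_0=\min\{\eps/2,\beta/n\}$, and take $(\Gamma,\Sigma)$ with girth greater than $8n$ and $|\Gamma|\ge2h(2dh)^{4n+1}/\alpha_0$. Set
\[
p=1/|\Gamma|,\qquad J=\lfloor\alpha_0|\Gamma|/h\rfloor,\qquad\alpha=Jhp\in[\alpha_0/2,\alpha_0].
\]

\subsection{Construction of a layered graph}

Fix $\sigma_0\in\Sigma$, and let $\Sigma'=\Sigma\setminus\{\sigma_0,\sigma_0^{-1}\}$ and $D=|\Sigma'|\ge d-2$. For $t\in[n]$, \emph{layer} $t$ is the set $\{t\}\times\Gamma$. We call its elements \emph{tracks}. For $t<n$ and $\sigma\in\Sigma'$, a directed edge called a \emph{wire} goes from $(t,x)$ to $(t+1,x\sigma\sigma_0)$. Cycles and distances below ignore the directions of the wires.

This graph has no cycle of length at most $4n$. Indeed, following such a cycle spells a word of length at most $8n$ that equals the identity, with a factor $\sigma\sigma_0$ for each forward step and $\sigma_0^{-1}\sigma^{-1}$ for each backward step. Delete the pair $\sigma_0\sigma_0^{-1}$ wherever a backward step follows a forward step. Distinct wires into a track, or out of a track, have distinct labels $\sigma$. So the remaining word is nonempty and has no two adjacent inverse letters, which contradicts the girth of the Cayley graph.

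\begin{claim}
We can find $J$ disjoint sets of $h$ tracks in each layer such that, after each set is contracted to a vertex, there is still no cycle of length at most $4n$. In particular there are no parallel wires.
\end{claim}
\begin{proof}
Contract one set at a time. The current graph has degree at most $2dh$, so a ball of radius $4n$ has at most $(2dh)^{4n+1}$ vertices. At least $|\Gamma|/2$ tracks of each layer are unused. We can therefore greedily choose $h$ of them at pairwise distance greater than $4n$. Contracting them creates no cycle of length at most $4n$.
\end{proof}

We call the vertices of the contracted graph \emph{cells}. A contracted set is a \emph{gadget}, and we identify its $h$ tracks with the ones of a private copy of $H$. Every other cell is a \emph{singleton}, and we identify its track with the entry of a private $1\times1$ matrix $(1)$. The tracks of a layer are thus the ones of a block diagonal matrix, so each track has a row and a column.

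For a cell $v$, let $\Past(v)$ be the set of cells in layer $1$ with a directed path to $v$. Let $\Fut(v)$ be the set of cells in layer $n$ that can be reached from $v$. Paths of length zero are allowed.

\begin{lemma}[Consequences of high girth]\label{lem:girth}
In the graph of cells:
\begin{enumerate}
\item[(i)] A closed walk of length at most $4n$ uses each wire an even number of times. Hence there is at most one directed path between any two cells.
\item[(ii)] If $a,a'$ are in layer $1$ and $\Fut(a)\cap\Fut(a')\neq\emptyset$, then this intersection equals $\Fut(o)$ for a cell $o$ reachable from both $a$ and $a'$. The time-reversed statement holds for $\Past$.
\end{enumerate}
\end{lemma}
\begin{proof}
The wires of the walk in (i) form a tree, which proves (i). For (ii), assume $a\ne a'$. For $b$ in the intersection, let $o(b)$ be the first common cell of the paths from $a$ and $a'$ to $b$. The paths coincide after $o(b)$, so their symmetric difference consists of the two paths to $o(b)$, and determines $o(b)$. Applying (i) to the closed walk through $a,b,a',b'$ shows that $b$ and $b'$ give the same symmetric difference. Thus $o(b)$ does not depend on $b$.
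\end{proof}

\subsection{Construction of distribution $P$}

Define random tracks $e_1,\dots,e_n$ as follows. The track $e_1$ is uniform in layer $1$. To obtain $e_{t+1}$ from $e_t$:
\begin{enumerate}
\item move to a uniformly random track in the same column;
\item follow a uniformly random outgoing wire;
\item move to a uniformly random track in the same row.
\end{enumerate}
Let $X_t$ be the cell containing $e_t$, and let $P$ be the law of $(X_1,\dots,X_n)$.

The alphabet at node $t$ has one symbol for each singleton of layer $t$, and $r$ symbols $(v,1),\dots,(v,r)$ for each gadget $v$ of layer $t$. Its size is
\[
q=|\Gamma|-Jh+Jr\le 1/p .
\]
We identify a gadget $v$ with the symbol $(v,1)$, so the other $r-1$ symbols have probability zero under $P$. The pairwise marginals of $P$ are computable in time $\mathrm{poly}(|\Gamma|,n)=h^{O(n)}\eps^{-O(1)}$. For fixed $n$ and $\eps$, the whole table of $P$ is computable in polynomial time.

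Each of the three moves is doubly stochastic. Therefore every $e_t$ is uniform in its layer, and
\begin{equation}\label{eq:wire}
\text{each wire is followed with probability }p/D.
\end{equation}
By \eqref{eq:d}, the second move has norm at most $\beta$ on vectors of mean zero. Write $\pi(A)=p|A|$ for a set $A$ of tracks. For sets $A$ in layer $s$ and $B$ in layer $t$, possibly with $s=t$, we get the mixing bound
\begin{equation}\label{eq:mix}
\Pr[e_s\in A,\ e_t\in B]\le\pi(A)\pi(B)+\beta^{|s-t|}\sqrt{\pi(A)\pi(B)}.
\end{equation}

Call a pair of symbols $(a,b)$ \emph{legal} if $P_{1n}(a,b)>0$. Its \emph{route} is the unique directed path of cells from $a$ to $b$. For $1<t<n$, the wire on which the route enters layer $t$ determines the row of $e_t$, and the wire on which it leaves determines the column. We may therefore regard $e_2,\dots,e_{n-1}$ as functions of a legal pair.

\subsection{Closeness to a Markov chain in the Yes case}

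\begin{proposition}\label{prop:yes}
If $(H,r)$ is a Yes instance, then some Markov chain $P^*$ on $[q]^n$ satisfies $\loctvk k(P,P^*)\le k\eps/2$ for all $k$.
\end{proposition}
\begin{proof}
Fix a partition of the ones of $H$ into at most $r$ rectangles. Let $X^*_t=X_t$ if $X_t$ is a singleton, and let $X^*_t=(v,j)$ if $e_t$ lies in the $j$th rectangle of gadget $v$. Let $P^*$ be the law of $X^*$. The distance bound holds because $\Pr[X^*_t\ne X_t]\le\alpha\le\eps/2$ for each $t$.

Given $e_1,\dots,e_{t-1}$ and the row of $e_t$, the track $e_t$ is uniform among the ones of that row. If we also condition on $X_t^*$, then the column of $e_t$ is uniform among the columns of the rectangle named by $X_t^*$, whatever the row and the earlier tracks were. The later tracks depend on $e_1,\dots,e_t$ only through this column. Hence $X^*$ is a Markov chain.
\end{proof}

\section{No Tree Model Fits in the No Case}\label{sec:sound}

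Together with Propositions~\ref{prop:cover} and~\ref{prop:yes}, the next statement proves Theorem~\ref{thm:hard}.

\begin{proposition}\label{prop:no}
If $(H,r)$ is a No instance, then every tree model $Q$ on $[q]^n$ satisfies $\loctvk2(P,Q)\ge c\min\{1,n\eps\}$, where $c=\gamma^2\beta^3/2240$.
\end{proposition}

Section~\ref{ssec:main} proves the proposition from three lemmas, which are established in Section~\ref{ssec:deferred}.

\subsection{Proof of Proposition~\ref{prop:no}}\label{ssec:main}

Let $(Z_1,\dots,Z_n)\sim Q$ and $\eta=\loctvk2(P,Q)$. We assume throughout this section that $\eta\le\beta^3/20$, since otherwise we are done. By Lemma~\ref{lem:path} below, $Q$ is then a Markov chain.

Let $F=\{(a,b):Q_{1n}(a,b)\ge2P_{1n}(a,b)\}$. We identify a set of pairs with the event that the first and last variables form a pair in the set. Every pair outside $F$ is legal. Since $\eta\ge Q(F)-P(F)\ge Q(F)/2$, we have
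\begin{equation}\label{eq:F}
Q(F)\le2\eta,\qquad\text{and}\qquad Q(E\setminus F)\le2P(E)\ \text{ for every set $E$ of pairs}.
\end{equation}
Under $Q$, ``the route'' and $e_t$ always refer to the pair $(Z_1,Z_n)$. In particular, $Z_t$ need not lie on the route.

Let $\cG$ be the event that $F$ does not occur and that, for all $t\in[n]$,
\[
Q(F\mid Z_1,Z_t)\le\tfrac15,\qquad Q(F\mid Z_t,Z_n)\le\tfrac15,\qquad Q(F\mid Z_t)\le\beta .
\]
Lemma~\ref{lem:good} shows that $Q(\cG^c)\le9\eta/\beta^2$. Define the \emph{lost mass} of a pair by
\[
\Lambda(a,b)=\max\bigl\{0,\ P_{1n}(a,b)-Q(Z_1=a,\ Z_n=b,\ \cG)\bigr\}.
\]
Then $\Lambda\le P_{1n}$, and the total mass of $\Lambda$ is at most $\eta+Q(\cG^c)\le10\eta/\beta^2$.

Lemma~\ref{lem:loss} provides, for each $1<t<n$, a set $W_t$ of tracks in layer $t$ such that
\[
w_t:=\pi(W_t)\ge\alpha\qquad\text{and}\qquad\Lambda(e_t\in W_t)\ge\gamma w_t/4 .
\]
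Let $w=\sum_tw_t$, and let $N(a,b)$ be the number of $t$ with $e_t\in W_t$. By \eqref{eq:mix} and $\sqrt{w_sw_t}\le(w_s+w_t)/2$,
\[
\mathbb E_P[N^2]\le\sum_{s,t}\Bigl(w_sw_t+\beta^{|s-t|}\sqrt{w_sw_t}\Bigr)\le w^2+2w .
\]
The Cauchy--Schwarz inequality for the measure $\Lambda$ now gives
\[
\Bigl(\frac{\gamma w}4\Bigr)^2\le\Bigl(\sum_{a,b}\Lambda(a,b)N(a,b)\Bigr)^2\le\frac{10\eta}{\beta^2}\,(w^2+2w).
\]
We have $w\ge(n-2)\alpha\ge n\alpha/3$ and $\frac\beta2\min\{1,n\eps\}\le n\alpha\le1$. Consequently
\[
\eta\ge\frac{\gamma^2\beta^2}{160}\cdot\frac w{w+2}\ge\frac{\gamma^2\beta^2}{160}\cdot\frac{n\alpha}7\ge c\min\{1,n\eps\}.
\]
This proves the proposition. \qed

\subsection{Deferred details}\label{ssec:deferred}

\subsubsection{The tree is the path}

\begin{lemma}\label{lem:path}
The tree of $Q$ is the path $1,2,\dots,n$.
\end{lemma}
\begin{proof}
Otherwise some node $s$ lies in the interior of the tree path from $t$ to $t+1$, for some $t$. Assume $s>t+1$; the case $s<t$ is symmetric. For a symbol $b$ at node $t+1$, let $\mathsf{In}(b)$ be the set of cells with a wire to $b$, which is empty if $b$ is not a cell. Since $Z_t$ and $Z_{t+1}$ are independent given $Z_s$, there is a function $b(\cdot)$ with
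\[
1-\eta\le Q\bigl(Z_t\in\mathsf{In}(Z_{t+1})\bigr)\le Q\bigl(Z_t\in\mathsf{In}(b(Z_s))\bigr)\le P\bigl(X_t\in\mathsf{In}(b(X_s))\bigr)+\eta .
\]
Fix a cell $z$ in layer $s$. Any two directed paths from $\mathsf{In}(b(z))$ to $z$ form a closed walk together with two wires into $b(z)$. By Lemma~\ref{lem:girth}(i), the paths have the same last wire. So \eqref{eq:wire} gives $P(X_t\in\mathsf{In}(b(z)),\,X_s=z)\le p/D$. Summing over the at most $1/p$ cells $z$ yields $1-2\eta\le1/D$, a contradiction.
\end{proof}

\subsubsection{The event $\cG$ is likely}

\begin{lemma}\label{lem:good}
$Q(\cG^c)\le9\eta/\beta^2$.
\end{lemma}
\begin{proof}
By the Markov property, $M_t=Q(F\mid Z_1,Z_t)$ equals $Q(F\mid Z_1,\dots,Z_t)$, and so is a martingale. Doob's inequality gives $Q(\max_tM_t>x)\le Q(F)/x$ for $x>0$. Reversing time gives the same bound for $Q(F\mid Z_t,Z_n)$.

Let $\mathcal B=\{\max_tM_t>\beta/2\}$, so that $Q(\mathcal B)\le2Q(F)/\beta$. Using the Markov property again,
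\[
Q(F\mid Z_t)=\mathbb E_Q[M_t\mid Z_t,\dots,Z_n]\le\beta/2+Q(\mathcal B\mid Z_t,\dots,Z_n).
\]
The last term is a martingale in reversed time. It exceeds $\beta/2$ for some $t$ with probability at most $2Q(\mathcal B)/\beta\le4Q(F)/\beta^2$. In total, $Q(\cG^c)\le(1+5+5+4/\beta^2)\cdot2\eta\le9\eta/\beta^2$.
\end{proof}

\subsubsection{Each heavy symbol stands for one cell}

For the rest of the section fix $1<t<n$. Call a symbol $z$ at node $t$ \emph{light} if $Q(Z_t=z)<\beta p$. Call it \emph{heavy} if it is not light and $Q(F\mid Z_t=z)\le\beta$. On $\cG$, the symbol $Z_t$ is light or heavy.

All routes through two given distinct cells $v,v'$ share a wire, by Lemma~\ref{lem:girth}(i). So for heavy $z$, equations \eqref{eq:wire}, \eqref{eq:F} and \eqref{eq:d} give
\begin{equation}\label{eq:two}
Q(F^c,\ \text{the route contains $v$ and $v'$}\mid Z_t=z)\le\frac{2p/D}{\beta p}\le\beta .
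\end{equation}

\begin{claim}[Centers]\label{claim:center}
Every heavy symbol $z$ has a \emph{center}: a cell $v_z$, in some layer, such that
\begin{enumerate}
\item[(i)] on $\cG\cap\{Z_t=z\}$ the route contains $v_z$;
\item[(ii)] $Q(F^c,\ \text{the route contains }v_z\mid Z_t=z)\ge1/2$.
\end{enumerate}
\end{claim}
\begin{proof}
Given $Z_t=z$, the variables $Z_1$ and $Z_n$ are independent. Let $\mu$ and $\nu$ be their conditional laws, and put
\[
A=\bigl\{a:\nu\{b:(a,b)\in F\}\le\tfrac15\bigr\},\qquad B=\bigl\{b:\mu\{a:(a,b)\in F\}\le\tfrac15\bigr\}.
\]
Markov's inequality gives $\mu(A),\nu(B)\ge1-5\beta$. On $\cG\cap\{Z_t=z\}$ we have $Z_1\in A$ and $Z_n\in B$. It suffices to find a cell $v$ with $A\subseteq\Past(v)$ and $B\subseteq\Fut(v)$. Then (i) follows from uniqueness of directed paths, and the probability in (ii) is at least $1-11\beta$.

Call a cell $v$ \emph{major} if $\nu(\Fut(v))>1/2$. Each $a\in A$ is a cell with $\nu(\Fut(a))\ge4/5$, so it is major. Distinct successors of a cell have disjoint sets $\Fut$, so at most one of them is major. Start at $a$, move to the major successor for as long as there is one, and let $v(a)$ be the final cell.

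For $a,a'\in A$ we have $\nu(\Fut(a)\cap\Fut(a'))\ge3/5$. The cell $o$ of Lemma~\ref{lem:girth}(ii) is therefore major, as is every cell on the paths from $a$ and $a'$ to $o$. Both walks thus pass through $o$, and $v(a)=v(a')$. Call this common cell $v$, and let $v'$ be the cell given by the time-reversed argument. Then
\[
A\subseteq\Past(v),\quad\nu(\Fut(v))>\tfrac12,\qquad B\subseteq\Fut(v'),\quad\mu(\Past(v'))>\tfrac12 .
\]
With conditional probability at least $(\frac12-5\beta)^2-\beta>\beta$, we have $Z_1\in A\cap\Past(v')$ and $Z_n\in B\cap\Fut(v)$ while $F$ does not occur. In that case the route contains both $v$ and $v'$. By \eqref{eq:two}, $v=v'$.
\end{proof}

Fix a center for each heavy symbol. Let $U$ be the set of singletons in layer $t$ that are not the center of any heavy symbol at node $t$. These are the cells that $Q$ has given up.

\begin{claim}\label{claim:U}
$\pi(U)\le3\beta$.
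\end{claim}
\begin{proof}
Let $\mathcal E$ be the event that $\cG$ holds, $Z_t\in U$, $Z_1\in\Past(Z_t)$ and $Z_n\in\Fut(Z_t)$. Comparing $Q_{1t}$ with $P_{1t}$ and $Q_{tn}$ with $P_{tn}$ gives
\[
Q(\mathcal E)\ge\pi(U)-2\eta-Q(\cG^c)\ge\pi(U)-\beta .
\]
Light values of $Z_t$ contribute at most $q\beta p\le\beta$ to $Q(\mathcal E)$. If $z\in U$ is heavy, then $v_z\ne z$ by the definition of $U$, and on $\mathcal E\cap\{Z_t=z\}$ the route contains both $z$ and $v_z$. By \eqref{eq:two}, heavy values contribute at most $\beta$ in total.
\end{proof}

\subsubsection{Mass is lost at every node}

Let $W_t$ consist of $U$ and all tracks in the gadgets of layer $t$. Then $w_t=\pi(U)+\alpha$, so Claim~\ref{claim:U} gives $\alpha\le w_t\le4\beta$.

\begin{lemma}\label{lem:loss}
$\Lambda(e_t\in W_t)\ge\gamma w_t/4$.
\end{lemma}
\begin{proof}
Call a symbol \emph{spare} unless it is heavy with a singleton of layer $t$ as its center. Each singleton outside $U$ accounts for at least one symbol that is not spare. So the number of spare symbols is at most
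\begin{equation}\label{eq:spare}
q-(|\Gamma|-Jh-|U|)=Jr+|U|\le w_t/p .
\end{equation}
On $\cG\cap\{e_t\in W_t\}$, the symbol $Z_t$ is spare by Claim~\ref{claim:center}(i), and it is of one of the following three kinds.

\medskip\noindent\emph{Light symbols.} By \eqref{eq:spare}, these have total probability at most $\beta w_t$.

\medskip\noindent\emph{Heavy symbols centered in another layer.} For $s\ne t$, let $V_s$ consist of all gadget tracks of layer $s$ and all singletons of layer $s$ that are centers of symbols of this kind. If $\cG$ holds and $Z_t$ is of this kind, then the route meets some $V_s$. By \eqref{eq:spare},
\[
\pi(V_s)\le\alpha+w_t\le2w_t\qquad\text{and}\qquad\sum_{s\ne t}\pi(V_s)\le n\alpha+w_t\le5\beta .
\]
Each $V_s$ is a union of cells, so \eqref{eq:mix} gives
\begin{equation}\label{eq:off}
P(e_t\in W_t,\ \text{the route meets some }V_s)\le5\beta w_t+\sqrt2\,w_t\sum_{s\ne t}\beta^{|s-t|}\le8\beta w_t .
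\end{equation}

\medskip\noindent\emph{Heavy symbols centered at a gadget of layer $t$.} Let $z$ be such a symbol, and condition on $Z_t=z$. Let $f_i$ be the probability that $Z_1\in\Past(v_z)$ and the path from $Z_1$ enters $v_z$ in row $i$. Let $g_j$ be the probability that $Z_n\in\Fut(v_z)$ and the path to $Z_n$ leaves $v_z$ in column $j$. If both events occur and $H_{ij}=0$, then $(Z_1,Z_n)$ is not legal and so lies in $F$. Hence $f_ig_j\le\beta$ whenever $H_{ij}=0$. It follows that
\[
R_z=\{i:f_i>\sqrt\beta\}\times\{j:g_j>\sqrt\beta\}
\]
is a rectangle of the gadget $v_z$, possibly empty. Each row and column of $H$ has at most four ones, so
\[
Q(\cG,\ e_t\notin R_z\mid Z_t=z)\le\sum_{(i,j)\notin R_z:\,H_{ij}=1}f_ig_j\le4\sqrt\beta\Bigl(\sum_jg_j+\sum_if_i\Bigr)\le8\sqrt\beta .
\]
By Claim~\ref{claim:center}(ii) and \eqref{eq:F}, the symbols of this kind have total probability at most
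\[
2\,Q(F^c,\ \text{the route contains a gadget of layer }t)\le4\alpha\le 4w_t.
\]

\medskip\noindent\emph{Counting.} Let $W'=W_t\setminus\bigcup_zR_z$. It consists of $U$ and some number $x$ of gadget tracks. These $x$ single entries and the rectangles $R_z$, of which there are at most $Jr+|U|$, cover all $J$ copies of $H$ in layer $t$. Since $(H,r)$ is a No instance, $x+Jr+|U|\ge J(r+\gamma h)$. Thus $|W'|\ge\gamma Jh$, and
\[
\pi(W')\ge\max\{\pi(U),\gamma\alpha\}\ge\gamma w_t/2 .
\]
Let $E$ be the set of legal pairs with $e_t\in W'$ whose route avoids every $V_s$. By \eqref{eq:off}, $P(E)\ge(\gamma/2-8\beta)w_t$. The three kinds of symbols contribute at most $\beta w_t$, $0$ and $32\sqrt\beta\,w_t$, respectively, to $Q(E\cap\cG)$. Therefore
\[
\Lambda(e_t\in W_t)\ge\Lambda(E)\ge P(E)-Q(E\cap\cG)\ge\bigl(\gamma/2-41\sqrt\beta\bigr)w_t\ge\gamma w_t/4 .\qedhere
\]
\end{proof}

\section{Algorithm}\label{sec:alg}

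We now prove Theorem~\ref{thm:alg}. In this section $P$ is the unknown tree model of an $\eps$-tree-learning instance with $n\ge2$, and $\T$ is its tree.

\subsection{Overview}

Let $K_{uv}$ be a kernel with $P_{uv}=P_{uu}K_{uv}$, where $K_{uu}=I$. Let $\Kt_{uv}$ be the kernel obtained by normalizing the rows of $\Pt_{uv}$, with zero rows filled in arbitrarily. Let $\Pt_{uu}$ be the diagonal matrix of row sums of any one table $\Pt_{uv}$, so that $\|\Pt_{uu}-P_{uu}\|\le\eps$. For any matrix $M$ and kernels $K,K'$,
\begin{equation}\label{eq:contract}
\|MK\|\le\|M\|,\qquad\|P_{xu}(K-K')\|\le\|P_{uu}(K-K')\|,\qquad\|P_{uu}(\Kt_{uv}-K_{uv})\|\le2\eps .
\end{equation}
The first inequality is data processing, and the second follows from it because $P_{xu}=K_{ux}^\top P_{uu}$. The third holds because $P_{uu}\Kt_{uv}$ and $P_{uv}$ are both within $\eps$ of $\Pt_{uv}$.

Define the \emph{defect}
\[
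\df(x,v,y)=\|P_{xy}-P_{xv}K_{vy}\|.
\]
It is symmetric in $x$ and $y$. It vanishes if $v$ lies on the path from $x$ to $y$ in $\T$, endpoints included. For distinct $x,v,y$ with $x<y$, we estimate it by $\widetilde\df(x,v,y)=\|\Pt_{xy}-\Pt_{xv}\Kt_{vy}\|$. By \eqref{eq:contract}, this estimate is accurate to within $4\eps$.

\begin{algorithm}[h]\DontPrintSemicolon
\KwIn{a set $S\subseteq[n]$ and a root $\rho\in S$}
\KwOut{the edges of a tree on $S$}
\lIf{$S=\{\rho\}$}{\Return $\emptyset$}
\For{$v\in S\setminus\{\rho\}$}{
$G_v\gets$ the graph on $S\setminus\{v\}$ that joins $x<y$ when $\widetilde\df(x,v,y)>4\eps$\;
$B_v\gets$ the connected component of $\rho$ in $G_v$\;
$\mathrm{score}(v)\gets\min_{\text{kernels }K}\ \max_{y\in B_v}\|\Pt_{yv}-\Pt_{y\rho}K\|$\;
}
Choose $v$ of minimum score, and set $B\gets B_v$ and $A\gets S\setminus B$\;
\Return $\{(\rho,v)\}\cup\Split(A,v)\cup\Split(B,\rho)$\;
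\caption{$\Split(S,\rho)$}
\end{algorithm}

We compute $\Th=\Split([n],1)$. The output $\Ph$ is the model on $\Th$ whose root distribution is given by $\Pt_{11}$ and whose edge kernels are the $\Kt_{\rho v}$. Each score is the value of a linear program of polynomial size, and there are $O(n^2)$ of them, so the running time is polynomial.

In every split, no edge of $G_v$ leaves $B$. Hence
\begin{equation}\label{eq:split}
\df(x,v,y)\le8\eps\qquad\text{for all }x\in A,\ y\in B .
\end{equation}

\subsection{The root simulates the missing variables}

Say that $(S,\rho)$ is \emph{$\delta$-shielded} if for each $w\notin S$ there is a kernel $L$ such that $\|P_{xw}-P_{x\rho}L\|\le\delta$ for all $x\in S$. The initial call is $0$-shielded.

\begin{lemma}\label{lem:shield}
Suppose that $(S,\rho)$ is $\delta$-shielded and $|S|\ge2$, and let $v,A,B$ be chosen by $\Split$. Then $\df(y,\rho,v)\le2\delta+8\eps$ for all $y\in B$, and both $(A,v)$ and $(B,\rho)$ are $(\delta+12\eps)$-shielded.
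\end{lemma}
\begin{proof}
Let $v^*\in S\setminus\{\rho\}$ be closest to $\rho$ in $\T$, and let $w$ be its neighbor on the path to $\rho$. Then $w=\rho$ or $w\notin S$. In either case some kernel $L$ has $\|P_{yw}-P_{y\rho}L\|\le\delta$ for all $y\in S$. No edge of $G_{v^*}$ joins different components of $\T-v^*$. So the path from any $y\in B_{v^*}$ to $v^*$ contains $w$, and $P_{yv^*}=P_{yw}K_{wv^*}$. The kernel $LK_{wv^*}$ now shows that $\mathrm{score}(v^*)\le\delta+2\eps$. The chosen $v$ therefore has a kernel $K$ with
\begin{equation}\label{eq:K}
\|P_{yv}-P_{y\rho}K\|\le\delta+4\eps\qquad\text{for all }y\in B .
\end{equation}
Taking $y=\rho$ gives $\|P_{\rho\rho}(K-K_{\rho v})\|\le\delta+4\eps$. With \eqref{eq:contract} and \eqref{eq:K}, this proves the bound on $\df(y,\rho,v)$.

For $(B,\rho)$, a node $w\notin S$ keeps its kernel. A node $w\in A$ uses $KK_{vw}$, which has error at most $\delta+12\eps$ by \eqref{eq:split} and \eqref{eq:K}.

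For $(A,v)$, a node $w\in B$ uses $K_{vw}$, which has error at most $8\eps$ by \eqref{eq:split}. A node $w\notin S$ with old kernel $L$ uses $K_{v\rho}L$, which has error at most $\delta+8\eps$ by \eqref{eq:split} with $y=\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

Let $R$ be the model on $\Th$ whose node and edge marginals are those of $P$, and let $\err(x,y)=\|P_{xy}-R_{xy}\|$. Consider a split, with $x\in A$ and $y\in B$. The path from $y$ to $x$ in $\Th$ uses the edge $(\rho,v)$. Compare consecutive matrices in the list
\[
P_{yx},\qquad P_{yv}K_{vx},\qquad P_{y\rho}K_{\rho v}K_{vx},\qquad R_{y\rho}K_{\rho v}K_{vx}=R_{yv}K_{vx},\qquad R_{yx}.
\]
Using \eqref{eq:split} and \eqref{eq:contract}, whose second inequality also holds for $R$, we obtain
\begin{equation}\label{eq:rec}
\err(y,x)\le8\eps+\df(y,\rho,v)+\err(y,\rho)+\err(v,x).
\end{equation}
For $y=\rho$ the two middle terms vanish. By induction on $|S|$, every call $(S,\rho)$ therefore satisfies $\err(\rho,x)\le8\eps(|S|-1)$ for all $x\in S$.

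Any two distinct nodes $x,y$ are separated by some split. That split has recursion depth at most $n-2$, so by Lemma~\ref{lem:shield} its call is $12(n-2)\eps$-shielded. Lemma~\ref{lem:shield} and \eqref{eq:rec} then give
\[
\err(y,x)\le8\eps+\bigl(24(n-2)+8\bigr)\eps+8(n-2)\eps\le32n\eps .
\]
Finally, couple $R$ and $\Ph$ one node at a time, starting from the root. The first disagreement occurs at the root with probability at most $\eps$, and at any other given node with probability at most $2\eps$ by \eqref{eq:contract}. Thus $\tv(R,\Ph)\le2n\eps$, and $\loctvk2(\Ph,P)\le34n\eps$. \qed

\section{Discussion}

Our upper bound is stated for $k=2$, and with pairwise input this restriction is necessary. The inequality $\loctvk k\le k2^k\,\loctvk2$ of \cite{BK}, through which \cite{BBK} handles larger $k$, has no analogue that is uniform in the alphabet. To see this, let $Y_0,Y_1,\dots$ be a stationary simple random walk on a $d$-regular graph of girth greater than $2L+2$, and let $\tau$ be uniform on $[L]$ and independent of the walk. The laws of $(Y_0,Y_1,Y_{1+\tau})$ and $(Y_1,Y_0,Y_{1+\tau})$ are tree models whose pairwise marginals differ by at most $1/L$. With probability at least $1-1/d$, the vertex $Y_{1+\tau}$ is strictly closer to $Y_1$ than to $Y_0$. The two laws are therefore at total variation distance at least $1-2/d$.

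Several questions remain. We have determined the optimal error as a function of $n$ and $\eps$, but not its joint dependence on $q$, and our reduction says nothing about a fixed alphabet. The reduction also needs the learner to keep the given alphabet: with $(1+\eps)q$ symbols, a Markov chain could record the tracks $e_t$ themselves. It would be interesting to know whether a modestly larger state space always permits error $O(\eps)$. Lastly, our constant $c$ is very small, and we do not know whether distinguishing distance $\eps$ from distance $1-\eps$ is NP-hard.

\appendix
\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

We use the gap hardness of vertex cover in cubic graphs \cite{AK,CC}. It states that for some rational $\gamma_0\in(0,1)$ it is NP-hard, given a $3$-regular graph with $m$ edges and an integer $\kappa\le m$, to distinguish whether the minimum vertex cover has size at most $\kappa$ or at least $\kappa+\gamma_0m$. The gadget below is adapted from \cite{JR}.

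The matrix $H$ has one column for each vertex. For each edge $uv$ it has four private columns $c_1,\dots,c_4$ and five rows, numbered $1,\dots,5$, with supports
\[
\{u,c_1,c_2\},\quad\{v,c_2,c_3\},\quad\{c_3,c_4\},\quad\{c_4,c_1\},\quad\{c_1,c_2,c_3,c_4\}.
\]
There are $h=14m$ ones, at most four in each row and column. Set $r=4m+\kappa$ and $\gamma=\gamma_0/14$.

\paragraph{Yes case.} For each vertex of a minimum vertex cover, take the ones of its column as a rectangle. For an edge $uv$ with $u$ in the cover, add $\{1,5\}\times\{c_1,c_2\}$, $\{3,5\}\times\{c_3,c_4\}$, the ones of row $4$, and the remaining ones of row $2$. If only $v$ is in the cover, add $\{2,5\}\times\{c_2,c_3\}$, $\{4,5\}\times\{c_4,c_1\}$, the ones of row $1$, and the ones of row $3$. This is a partition into at most $r$ rectangles.

\paragraph{No case.} Consider a cover by nonempty rectangles. A rectangle either contains private columns of exactly one edge, to which we charge it, or lies in a single vertex column. Let $C$ be the set of vertices that have a rectangle of the second type. For an edge $uv$, no rectangle contains two of the entries
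\[
(1,c_1),\ (2,c_2),\ (3,c_3),\ (4,c_4),
\]
so at least four rectangles are charged to it. Likewise, no rectangle contains two of
\[
(1,u),\ (2,v),\ (3,c_3),\ (4,c_1),\ (5,c_2),
\]
so at least five are charged to it if $u,v\notin C$. If $m'$ edges have no endpoint in $C$, then the cover has at least $4m+m'+|C|$ rectangles. Adding one endpoint of each of these edges to $C$ gives a vertex cover, so $m'+|C|\ge\kappa+\gamma_0m$. The cover thus has at least $r+\gamma h$ rectangles. \qed

\end{document}
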